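\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The manifold posterior for stochastic shortest paths]{A short derivation of the manifold posterior for the stochastic shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a stochastic shortest path problem has deterministic rewards, every observation confines the optimal action-value function to the solutions of one Bellman equation. Ho, Singh and Guo showed that the resulting Bayesian posterior has an explicit density with respect to Hausdorff measure, and that the required Jacobian condition holds for every tabular model. We give a simpler proof of this characterisation under the same hypotheses. The density is read off from one identity satisfied by any conditional distribution. The Jacobian condition follows by summing one inequality over the support of a left null vector. No restricted prior, gluing lemma or auxiliary decision process is needed. The same notation also gives a short proof of their theorem on the total mass of the relaxed likelihood.
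\end{abstract}

\maketitle

\section{Introduction}

An agent that learns by acting needs a record of what it still does not know. In a Markov decision process (MDP), a natural record is a posterior distribution for the optimal action-value function $Q^*$. If rewards are noiseless, the data are exact equations for $Q^*$. Their solution set typically has prior probability zero, so the elementary form of Bayes' rule is unavailable.

\citet{hsg} find this posterior for the stochastic shortest path (SSP) problem. Their main result has two parts: a density formula that requires a positive Jacobian on the observed level set (their Theorem 2), and the verification of that requirement for tabular models (their Theorem 3). The obstacle in both parts is that improper policies can make the Jacobian vanish on an open set of parameters. We reprove both parts in full, with the following simplifications.

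\textbf{Conditioning.} The original proof restricts the prior to the union of the non-singular level sets, applies a proposition of \citet{dhs} to the restricted prior, and proves a lemma that glues the outcome to a second conditional distribution. We keep the prior as it is, take any conditional distribution, and compute one probability in two ways. The set of non-singular levels is never integrated over, so its measurability and its mass need no attention.

\textbf{Rank.} The original proof builds a second MDP, extends the Jacobian to a square matrix, proves that a greedy policy is proper in the second MDP using recurrent classes, and then applies a separately proved uniqueness lemma for a fixed-point equation. We work with the observed rows alone. The support of a linear relation among them is already a closed set of observed state-action pairs, and such a set contradicts the standing assumption on improper policies.

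Section \ref{sec:prelim} gives the assumptions and the textbook facts we use. Section \ref{sec:model} describes the model and credits earlier work. The results are stated in Section \ref{sec:results} and discussed in Section \ref{sec:discussion}. Complete proofs are in Appendix \ref{apd:proofs}.

\subsection{Notations}

For $G:\R^d\to\R^n$ with $n\le d$, we write $DG$ for the derivative and $JG=\sqrt{\det(DG\,DG^\top)}$, wherever these exist. Thus $JG>0$ exactly when $DG$ has rank $n$. The $k$-dimensional Hausdorff measure is $\cH^k$, with $\cH^0$ the counting measure. Indicators are denoted by $\one$ and Gaussian densities by $\mathcal N$. Inequalities between vectors hold coordinatewise.

\section{Preliminaries}\label{sec:prelim}

\subsection{The stochastic shortest path problem}

Consider an MDP with a finite state space $\mathcal S$, finite action sets $\mathcal A_s$, transition probabilities $p^S(s'|s,a)$ and deterministic rewards $\bar r_{s,a}$. Unless stated otherwise, a \emph{policy} $\mu$ is deterministic and stationary. Its value $V^\mu(s)$ is the limit, as $k\to\infty$, of
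\[
\E^\mu_s\sum_{t<k}\bar r_{S_t,\mu(S_t)},
\]
where the subscript indicates $S_0=s$. If this limit does not exist, either the upper or the lower limit may be used; the choice does not affect our proofs.

\begin{assumption}\label{ass:goal}
There is a goal state $s^g$ with a single action $a^g$, which earns zero reward and returns to $s^g$.
\end{assumption}

A policy is \emph{proper} if it reaches $s^g$ almost surely from every state, and \emph{improper} otherwise. As $\mathcal S$ is finite, a proper policy reaches $s^g$ in finite expected time. The next assumption is that of \citet{bt}.

\begin{assumption}\label{ass:improper}
Some policy is proper, and each improper policy has value $-\infty$ at one or more states.
\end{assumption}

\subsection{Conditional distributions and the co-area formula}\label{sec:tools}

Let $P$ be a Borel probability measure on $\R^d$, let $G:\R^d\to\R^n$ be Lipschitz with $n\le d$, and let $\Lambda=P\circ G^{-1}$. Write $\cO^y=G^{-1}(\{y\})$.

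\begin{definition}\label{def:rcp}
A regular conditional probability given $G$ is a family $(K_y)_{y\in\R^n}$ of probability measures on $\R^d$ such that $K_y(\cO^y)=1$ for $\Lambda$-almost every $y$ and, for each Borel set $E$, the map $y\mapsto K_y(E)$ is Borel with $\Lambda$-integral $P(E)$.
\end{definition}

Applying the last property to $E\cap G^{-1}(C)$, for Borel $C\subseteq\R^n$, gives
\begin{equation}\label{eq:rcp}
P(E\cap G^{-1}(C))=\int_C K_y(E)\,\Lambda(\dd y).
\end{equation}

We use three classical facts, each of which is also used in the original proof.
\begin{enumerate}
\item A regular conditional probability exists \citep[Ch.~V.8]{partha}.
\item (Rademacher.) The Borel set $N$ on which $G$ is not differentiable has Lebesgue measure zero \citep[Sec.~3.1]{eg}.
\item (Co-area formula.) For Borel $h\ge0$,
\begin{equation}\label{eq:coarea}
\int_{\R^d}h(\theta)JG(\theta)\,\dd\theta=\int_{\R^n}\bigg(\int_{\cO^y}h\,\dd\cH^{d-n}\bigg)\dd y,
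\end{equation}
and the inner integral is Lebesgue measurable in $y$ \citep[Sec.~3.4]{eg}.
\end{enumerate}
For tabular models, the last two facts are needed only in their elementary linear form; see Remark \ref{rem:fubini}.

\section{Bayesian modelling of the optimal action-value function}\label{sec:model}

We follow the formulation of \citet{hsg}. The unknown $Q^*$ is modelled by a family $Q_\theta$, $\theta\in\Theta=\R^d$, with $Q_\theta(s^g,a^g)=0$. The prior $P$ has a Borel density $p^\Theta$. Let $\cZ$ be the set of admissible non-goal state-action pairs, and put
\[
W_\theta(s)=\max_{a\in\mathcal A_s}Q_\theta(s,a),\qquad
g_z(\theta)=Q_\theta(z)-\sum_{s\in\mathcal S}p^S(s|z)W_\theta(s),\quad z\in\cZ.
\]
The Bellman optimality equation at $z$ reads $g_z(\theta)=\bar r_z$. Let $\cD\subseteq\cZ$ consist of the $n$ distinct pairs observed so far, and set
\[
G=(g_z)_{z\in\cD},\qquad \bar r=(\bar r_z)_{z\in\cD}.
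\]
The posterior is the regular conditional probability given $G$, evaluated at $\bar r$. The model is \emph{tabular} if $\Theta=\R^{\cZ}$ and $Q_\theta(z)=\theta_z$ for $z\in\cZ$.

\subsection{Related works}

The likelihood, and its behaviour in the presence of recurrent non-goal states, were studied by \citet{ghs}. The three theorems below are due to \citet{hsg}, whose proofs are the only ones we know of. Our contribution lies in the arguments.

Inserting $p^\Theta/JG$ into the co-area formula is the method of \citet[Proposition~2]{dhs}, who assume $JG>0$ wherever $p^\Theta>0$; see \citet{negro} for the corresponding marginal densities. Calculating with a conditional distribution already known to exist is the approach advocated by \citet{cp}.

The link between singularity of a weakly diagonally dominant matrix and closed sets of indices is classical \citep{taussky}; \citet{azim} treats it for substochastic matrices. \citet[Lemma~6]{gs} use a related summation of flow constraints in the SSP problem. Telescoping the observed Bellman equations on a closed set is the final step of the original proof, and we retain it. We write it using the reward shaping identity of \citet{nhr}. The invariant direction $u$ in Section \ref{sec:relaxed}, and the idea of translating a set along it, are also taken from \citet{hsg}.

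\section{Theoretical results}\label{sec:results}

\subsection{Hausdorff characterisation of the posterior}

The first result uses nothing about the MDP except that $G$ is Lipschitz. Call $y\in\R^n$ \emph{admissible} if $JG>0$ on $\cO^y\setminus N$ and
\[
m(y):=\int_{\cO^y\setminus N}\frac{p^\Theta}{JG}\,\dd\cH^{d-n}\in(0,\infty).
\]
For admissible $y$, define the probability measure
\begin{equation}\label{eq:posterior}
P'_y(E)=\frac1{m(y)}\int_{E\cap(\cO^y\setminus N)}\frac{p^\Theta(\theta)}{JG(\theta)}\,\cH^{d-n}(\dd\theta).
\end{equation}

\begin{theorem}\label{thm:density}
Let $G$ be Lipschitz.
\begin{enumerate}
\item[(i)] Every regular conditional probability given $G$ satisfies $K_y=P'_y$ for all admissible $y$ outside a $\Lambda$-null set.
\item[(ii)] If $\bar r$ is admissible, there is a regular conditional probability given $G$ with $K_{\bar r}=P'_{\bar r}$. One may even take $K_y=P'_y$ at all admissible $y$ at once, if measurability in $y$ refers to the $\Lambda$-completion of the Borel sets.
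\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apd:density}.
\end{proof}

The hypotheses of \citet[Theorem~2]{hsg} make $\bar r$ admissible, and their posterior is $P'_{\bar r}$, so Theorem \ref{thm:density} contains their result. Their additional condition that $p^\Theta>0$ on $\cO^{\bar r}$ is not needed. Part (i) records that the formula does not depend on the chosen version, up to a null set of levels.

\subsection{Posterior characterisation for tabular models}

The second result is \citet[Theorem~3]{hsg}. It holds for every set $\cD$ of observed pairs.

\begin{theorem}\label{thm:rank}
Let the model be tabular. Under Assumption \ref{ass:goal}, $G$ is Lipschitz and differentiable almost everywhere. If Assumption \ref{ass:improper} also holds, then $JG(\theta)>0$ at every $\theta\in\cO^{\bar r}$ where $G$ is differentiable.
\end{theorem}
\begin{proof}
See Appendix \ref{apd:rank}.
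\end{proof}

Only the normalising constant remains to be checked. The positivity statement below is Corollary 2 of \citet{hsg}.

\begin{corollary}\label{cor:m}
Let the model be tabular, let both assumptions hold, and suppose $\cO^{\bar r}\setminus N\neq\emptyset$. If $p^\Theta>0$ on $\cO^{\bar r}$, then $m(\bar r)>0$. If $p^\Theta$ is a Gaussian density, then $\bar r$ is admissible.
\end{corollary}
\begin{proof}
See Appendix \ref{apd:m}.
\end{proof}

Here, as in the original theorem, Equation \ref{eq:posterior} describes a version of the posterior. When actions are tied, another natural version may differ from it at a particular level.

\begin{example}
Let state $s^0$ have one action, leading to $s^1$, and let $s^1$ have three actions, each leading to the goal. All rewards are zero and the tabular prior is standard Gaussian. If every pair except the last is observed, then
\[
G(\theta)=(\theta_0-\max\{\theta_1,\theta_2,\theta_3\},\ \theta_1,\ \theta_2).
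\]
On $\cO^0$, the map $G$ is differentiable only where $\theta_3>0$, so $P'_0(\theta_3<0)=0$. On the other hand, $\theta\mapsto(G(\theta),\theta_3)$ is a volume-preserving homeomorphism. Hence $(G(\theta),\theta_3)$ has a positive continuous density, and conditioning that density on $G=0$ gives $\{\theta_3<0\}$ positive probability.
\end{example}

\subsection{Total mass of the relaxed likelihood}\label{sec:relaxed}

We finish with \citet[Theorem~4]{hsg}, which is independent of the characterisation above. In a tabular model, let $\hat L_\epsilon(\theta)=\mathcal N(\bar r;G(\theta),\epsilon^2I_n)$ with $\epsilon>0$. A policy $\mu$ is \emph{greedy} for $\theta$ if $Q_\theta(s,\mu(s))=W_\theta(s)$ for all $s$. Let $\Theta^\mu$ be the set of parameters for which $\mu$ is greedy.

Given a non-goal state $s^r$, define $u\in[0,1]^{\cZ}$ as follows: $u_z$ is the supremum, over time-dependent deterministic policies, of the probability of visiting $s^r$ at some time $t\ge1$ when $(S_0,A_0)=z$.

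\begin{theorem}\label{thm:mass}
Let the model be tabular and let Assumption \ref{ass:goal} hold.
\begin{enumerate}
\item[(i)] If $s^r$ is recurrent under some policy and $\phi$ is greedy for $u$, then $\int_{\Theta^\phi}\hat L_\epsilon\,\dd\theta=\infty$ for every $\cD$.
\item[(ii)] If $\mu$ is proper and $\cD=\cZ$, then $\int_{\Theta^\mu}\hat L_\epsilon\,\dd\theta<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{apd:mass}.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

The manifold posterior rests on two observations. A conditional distribution lives on its own level set, so singularities on other level sets do not have to be removed from the prior. A dependence among the observed Bellman equations is supported on a closed set, so the unobserved equations do not have to be filled in.

The rank argument also settles two small points in the original proof. Firstly, Assumption \ref{ass:improper} provides some state of value $-\infty$, but does not say that it lies in a given closed set. Switching to a proper policy outside that set removes the difficulty. Secondly, $G$ can be differentiable at a point with tied actions, for instance when the tie is at a state that no observed pair leads to. We identify the derivative without assuming that the greedy policy is unique.

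\begin{thebibliography}{99}

\bibitem[Azimzadeh(2019)]{azim}
Azimzadeh, P. (2019). A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix. \emph{Mathematics of Computation}, 88:783--800.

\bibitem[Bertsekas and Tsitsiklis(1991)]{bt}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (1991). An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16:580--595.

\bibitem[Chang and Pollard(1997)]{cp}
Chang, J.~T. and Pollard, D. (1997). Conditioning as disintegration. \emph{Statistica Neerlandica}, 51:287--317.

\bibitem[Diaconis et~al.(2013)]{dhs}
Diaconis, P., Holmes, S., and Shahshahani, M. (2013). Sampling from a manifold. \emph{IMS Collections}, 10:102--125. arXiv:1206.6913.

\bibitem[Evans and Gariepy(2015)]{eg}
Evans, L.~C. and Gariepy, R.~F. (2015). \emph{Measure Theory and Fine Properties of Functions}. Revised edition, CRC Press.

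\bibitem[Guillot and Stauffer(2017)]{gs}
Guillot, M. and Stauffer, G. (2017). The stochastic shortest path problem: a polyhedral combinatorics perspective. arXiv:1702.03186.

\bibitem[Guo et~al.(2025)]{ghs}
Guo, J., Ho, C.~W., and Singh, S.~S. (2025). Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

\bibitem[Ho et~al.(2026)]{hsg}
Ho, C.~W., Singh, S.~S., and Guo, J. (2026). Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845.

\bibitem[Negro(2021)]{negro}
Negro, L. (2021). Sample distribution theory using coarea formula. arXiv:2110.01441.

\bibitem[Ng et~al.(1999)]{nhr}
Ng, A.~Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations: theory and application to reward shaping. In \emph{International Conference on Machine Learning}, pages 278--287.

\bibitem[Parthasarathy(1967)]{partha}
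Parthasarathy, K.~R. (1967). \emph{Probability Measures on Metric Spaces}. Academic Press.

\bibitem[Taussky(1949)]{taussky}
Taussky, O. (1949). A recurring theorem on determinants. \emph{American Mathematical Monthly}, 56:672--676.

\end{thebibliography}

\appendix
\section{Proofs}\label{apd:proofs}

\subsection{Theorem \ref{thm:density}}\label{apd:density}

\begin{proof}
Fix a regular conditional probability $(K_y)$, and define
\begin{gather*}
R=\{\theta\notin N\mid JG(\theta)>0\},\qquad Y=\{y\mid K_y(R)=1\},\\
M_y(E)=\int_{E\cap R\cap\cO^y}\frac{p^\Theta}{JG}\,\dd\cH^{d-n}.
\end{gather*}
The sets $R$ and $Y$ are Borel. For Borel sets $E\subseteq\Theta$ and $C\subseteq Y$,
\begin{equation}\label{eq:twoways}
\int_C K_y(E)\,\Lambda(\dd y)=P\big(E\cap R\cap G^{-1}(C)\big)=\int_C M_y(E)\,\dd y.
\end{equation}
The first equality is Equation \ref{eq:rcp}. The second is Equation \ref{eq:coarea}, with $h=p^\Theta/JG$ on $E\cap R\cap G^{-1}(C)$ and $h=0$ elsewhere.

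Taking $E=\Theta$ shows that $\Lambda(\dd y)=M_y(\Theta)\,\dd y$ on $Y$. Substituting this back into Equation \ref{eq:twoways} gives, for each $E$,
\begin{equation}\label{eq:identify}
M_y(\Theta)K_y(E)=M_y(E)
\end{equation}
for Lebesgue-almost every $y\in Y$, and hence for $\Lambda$-almost every $y\in Y$.

Discard one $\Lambda$-null set so that Equation \ref{eq:identify} holds on $Y$ for all boxes $E$ with rational corners, and so that $K_y(\cO^y\setminus N)=1$ for every remaining $y\in\R^n$. The latter is possible because $P(N)=0$. If a remaining $y$ is admissible, then $\cO^y\setminus N\subseteq R$, so $y\in Y$ and $M_y=m(y)P'_y$. By Equation \ref{eq:identify}, the probability measures $K_y$ and $P'_y$ agree on rational boxes, and are therefore equal. This proves (i).

For (ii), replace $K_y$ by $P'_y$ at $y=\bar r$, or at all admissible $y$. By (i), the family changes only within a $\Lambda$-null set, which preserves Definition \ref{def:rcp} with measurability for the completion. A change at the single point $\bar r$ also preserves Borel measurability.
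\end{proof}

\subsection{Theorem \ref{thm:rank}}\label{apd:rank}

For a policy $\mu$, let $P^\mu$ be the substochastic matrix on $\cZ$ with entries
\[
P^\mu_{z,(s,a)}=p^S(s|z)\,\one(a=\mu(s)),
\]
and let $B^\mu$ consist of the rows of $I-P^\mu$ indexed by $\cD$. Since $W_\theta(s)\ge Q_\theta(s,\mu(s))$,
\begin{equation}\label{eq:linear}
G(\theta)\le B^\mu\theta\quad\text{for all }\theta,\qquad\text{with equality if $\mu$ is greedy for $\theta$.}
\end{equation}

\begin{proof}
We have $|g_z(\theta)-g_z(\theta')|\le2\|\theta-\theta'\|_\infty$, so $G$ is Lipschitz. It is locally linear off the finitely many hyperplanes $\{\theta_z=\theta_{z'}\}$, $z\ne z'$, and so is differentiable almost everywhere.

Let $\theta\in\cO^{\bar r}\setminus N$, and let $\mu$ be any greedy policy for $\theta$. By Equation \ref{eq:linear}, each coordinate of $\vartheta\mapsto B^\mu\vartheta-G(\vartheta)$ is minimised at $\theta$. Hence $DG(\theta)=B^\mu$.

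Suppose the rows of $B^\mu$ are dependent. Then $v=vP^\mu$ for a row vector $v\in\R^{\cZ}$ with non-empty support $C\subseteq\cD$. Summing absolute values over $C$ gives
\[
\sum_{z\in C}|v_z|\le\sum_{z\in C}|v_z|\sum_{z'\in C}P^\mu_{z,z'}.
\]
Each inner sum is at most one, so each equals one. Moreover, column $(s,a)$ of $P^\mu$ vanishes unless $a=\mu(s)$. Therefore $C=\{(s,\mu(s))\mid s\in T\}$ for a non-empty set $T$ of non-goal states, and $p^S(T|s,\mu(s))=1$ for all $s\in T$.

Let $\pi$ agree with $\mu$ on $T$ and with a proper policy elsewhere. It never leaves $T$, so it is improper. The time $\sigma$ at which it enters the closed set $T\cup\{s^g\}$ has finite mean from every state, because it follows the proper policy until then. Put
\[
\delta(s)=\bar r_{s,\pi(s)}-W_\theta(s)+\sum_{s'}p^S(s'|s,\pi(s))W_\theta(s').
\]
Then $\delta(s^g)=0$. For $s\in T$, we have $\delta(s)=\bar r_{s,\mu(s)}-g_{s,\mu(s)}(\theta)=0$, since $\mu$ is greedy and $C\subseteq\cD$. Telescoping gives, for all $s$ and $k$,
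\[
\E^\pi_s\sum_{t<k}\bar r_{S_t,\pi(S_t)}=W_\theta(s)-\E^\pi_sW_\theta(S_k)+\E^\pi_s\sum_{t<\min(k,\sigma)}\delta(S_t).
\]
The right-hand side has absolute value at most $2\|W_\theta\|_\infty+\|\delta\|_\infty\E^\pi_s\sigma$, whatever $k$ is. Thus the improper policy $\pi$ has no state of value $-\infty$, contrary to Assumption \ref{ass:improper}. So $B^\mu$ has rank $n$, and $JG(\theta)>0$.
\end{proof}

\begin{remark}\label{rem:fubini}
For tabular models, the use of Equation \ref{eq:coarea} in Appendix \ref{apd:density} reduces to Fubini's theorem. Order the policies and split $R$ according to the first greedy one. On each non-empty piece, $G(\theta)=B\theta$ and $DG=B$ for a fixed matrix $B$ of rank $n$. Integrate over $\ker B$ and then over $(\ker B)^\perp$, where the substitution $y=Bx$ has Jacobian $\sqrt{\det BB^\top}$.
\end{remark}

\subsection{Corollary \ref{cor:m}}\label{apd:m}

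\begin{proof}
Take $\bar\theta\in\cO^{\bar r}\setminus N$. Any policy $\mu$ that is greedy for a sufficiently close point is greedy for $\bar\theta$, and so has $B^\mu=DG(\bar\theta)$. Hence $G$ is linear of rank $n$ near $\bar\theta$. The set $\cO^{\bar r}\setminus N$ therefore contains a non-empty relatively open part of a $(d-n)$-dimensional affine subspace, which gives $m(\bar r)>0$.

By Appendix \ref{apd:rank}, $\cO^{\bar r}\setminus N$ is covered by finitely many such subspaces, and $JG$ takes finitely many positive values on it. A Gaussian density is integrable over each subspace, so in that case $m(\bar r)<\infty$.
\end{proof}

\subsection{Theorem \ref{thm:mass}}\label{apd:mass}

\begin{proof}
(i) Define $u^k$ like $u$, counting only visits at times $1,\dots,k$. Then $u^k\uparrow u$, because the suprema over $k$ and over policies commute. Finite-horizon backward induction gives
\[
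u^{k+1}_z=p^S(s^r|z)+\sum_{s\ne s^r}p^S(s|z)W_{u^k}(s).
\]
Recurrence gives $W_u(s^r)=1$, so $u\neq0$. Letting $k\to\infty$ now yields
\[
u_z=\sum_sp^S(s|z)W_u(s)=(P^\phi u)_z,
\]
and hence $B^\phi u=0$.

The set $\Theta^\phi$ is a convex cone that contains $u$ and has non-empty interior. Choose a ball $U\subseteq\Theta^\phi$ of positive diameter less than $\|u\|_2$. The balls $U+ju$, $j=0,1,\dots$, are disjoint and lie in $\Theta^\phi$, where $G(\theta)=B^\phi\theta$. So $\hat L_\epsilon$ has the same positive integral over each of them.

(ii) The sum of row $z$ of $(P^\mu)^k$ is the probability, starting from $z$ and then following $\mu$, that $S_k\ne s^g$. This tends to zero, so $B^\mu=I-P^\mu$ is invertible. By Equation \ref{eq:linear},
\[
\int_{\Theta^\mu}\hat L_\epsilon\,\dd\theta\le\int_\Theta\mathcal N(\bar r;B^\mu\theta,\epsilon^2I_n)\,\dd\theta=|\det B^\mu|^{-1}<\infty.\qedhere
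\]
\end{proof}

\end{document}
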